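\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sig}{\bm{\sigma}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\avg}{avg}

\title{Sketching Sparse PCA with the Fewest Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how many elements of a data matrix a sketch must keep in order to replace the data in sparse PCA. The sketch may keep any of the non-zero elements and give them any values. It must preserve the variance of every $r$-sparse direction, up to an $\epsilon$ fraction of the largest such variance. For $r\ge2$, small $\epsilon$ and large dimension $n$, the worst-case answer is
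\[
e^{\Theta(\sqrt{r/\epsilon})}\,n\log n .
\]
The upper bound comes from a simple sampling scheme and holds for any number of data points. The lower bound holds for every sketch, however it is computed. The exponential factor is the cost of turning the sample into a data matrix: known estimators that weight \emph{pairs} of sampled elements need only $\mathrm{poly}(r/\epsilon)\,n\log n$ of them.
\end{abstract}

\section{Introduction}

Sparse principal components analysis looks for directions of large variance that involve only a few of the original features. When the data are too large to store or to share, a convenient strategy is to keep some elements of the data matrix, rescale them, and give the resulting sparse matrix to the solver that one would have run on the full data. This strategy was analyzed by \citet{KDM}. For $m$ data points in $n$ dimensions, forming a matrix of stable rank $\tilde k$, they obtain an additive approximation from $\tilde O(\epsilon^{-2}\tilde k\max\{m,n\})$ elements. The sparsity of the components does not appear in this bound, because their sketch is accurate in every direction.

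We ask how much sparser the sketch can be if it only has to be accurate in the \emph{sparse} directions.

To be precise, let $\A\in\R^{m\times n}$ be the data matrix. Sparse PCA with $k$ components and sparsity $r$ is the problem
\begin{equation}\label{eq:spca}
\max\left\{\trace(\mb V^T\A^T\A\mb V):\ \mb V\in\R^{n\times k},\ \mb V^T\mb V=\mb I,\ \norm{\mb V^{(j)}}_0\le r\text{ for all }j\right\}.
\end{equation}
For a symmetric matrix $\mb M$, let $\norm{\mb M}_{(r)}$ be the maximum of $|\mb v^T\mb M\mb v|$ over unit vectors $\mb v$ with at most $r$ non-zeros. The optimum of \eqref{eq:spca} for $k=1$ is then $\lambda_r(\A)=\norm{\A^T\A}_{(r)}$.

A \emph{sketch} of $\A$ is any $\tA\in\R^{m\times n}$ such that $\tA_{ij}=0$ whenever $\A_{ij}=0$. This covers thresholding, element sampling and row sampling, with arbitrary rescaling. Its \emph{error} is $\E=\tA^T\tA-\A^T\A$, and it is an \emph{$(r,\epsilon)$-sketch} if
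\[
\norm{\E}_{(r)}\le\epsilon\,\lambda_r(\A).
\]
Solving \eqref{eq:spca} on an $(r,\epsilon)$-sketch loses at most $2k\epsilon\lambda_r(\A)$ of the variance, and a converse holds as well (Lemma~\ref{lem:surrogate}). Let $s(n,r,\epsilon)$ be the smallest $s$ such that every matrix with $n$ columns has an $(r,\epsilon)$-sketch with at most $s$ non-zeros.

Work on element-wise sparsification, from \citet{AM} to the near-optimal bounds of \citet{BKKS}, controls $\norm{\A-\tA}_2$. Such bounds must grow with $m$, as a single constant column shows. The best bound on $s(n,r,\epsilon)$ that we know how to extract from earlier work is $O(n^2/\epsilon^2)$, by keeping the $O(n/\epsilon^2)$ rows of a spectral sparsifier \citep{BSS}. On the other hand, the coordinated sampling of \citet{Bessa} and \citet{Daliri} estimates $\A^T\A$ to the required accuracy from $O(r^2\epsilon^{-2}\log n)$ elements per column, although the estimate does not have the form $\tA^T\tA$. One might therefore expect $s(n,r,\epsilon)$ to be $\mathrm{poly}(r/\epsilon)\,n\log n$. Our main result confirms the dependence on $n$ and refutes the dependence on $r$ and $\epsilon$.

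\begin{theorem}[Size of the Sparsest Sketch]\label{thm:main}
There are absolute constants $c,C,\epsilon_0>0$ such that, for all $r\ge2$, $0<\epsilon\le\epsilon_0$ and $n\ge r^{r/\epsilon}$,
\[
e^{c\sqrt{r/\epsilon}}\,n\log n\ \le\ s(n,r,\epsilon)\ \le\ e^{C\sqrt{r/\epsilon}}\,n\log n .
\]
\end{theorem}

Even at a fixed accuracy, then, the number of elements per column is superpolynomial in the sparsity. The upper bound is algorithmic and needs no assumption on $n$.

\begin{theorem}[Multiscale Sampling]\label{thm:upper}
Let $\A\ne\mb 0$ and $\epsilon,\delta\in(0,1)$. Choose $\Lambda$ with $\max_j\norm{\A^{(j)}}_2^2\le\Lambda\le\norm{\A}_F^2$, and put $\kappa=\norm{\A}_F^2/\Lambda$. Algorithm~\ref{alg:sample} returns a sketch with
\[
\Exp\norm{\tA}_0\le e^{O(\sqrt{r/\epsilon})}\,\kappa\log(2\kappa/\delta),
\]
and $\norm{\E}_{(r)}\le\epsilon\Lambda$ with probability at least $1-\delta$.
\end{theorem}

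The smallest choice of $\Lambda$ gives an $(r,\epsilon)$-sketch with $\kappa\le n$. The choice $\Lambda=\norm{\A}_2^2$ gives the additive guarantee of \citet{KDM} with $\kappa=\tilde k$. For fixed $r$ and $\epsilon$, that guarantee therefore needs only $O(\tilde k\log 2\tilde k)$ elements, regardless of $m$ and $n$.

The exponential dependence on the accuracy is already visible on a small explicit matrix. It persists if one disregards the diagonal of $\tA^T\tA$, which is commonly corrected when data are missing \citep{Lounici}.

\begin{theorem}[A Matrix That Cannot Be Sparsified]\label{thm:walsh}
Let $h\ge1$ and $m=2^h$. There is an $m\times(h+1)m$ matrix $\A$ with unit columns, stable rank $m$ and fewer than $2m^2$ non-zeros, for which the following hold.
\begin{enumerate}
\item[(a)] Every sketch with $|\E_{jl}|\le1/(13h^2)$ for all $j,l$ has at least $m^2/2$ non-zeros.
\item[(b)] After each column is repeated $O(h^2m)$ times, every sketch with $|\E_{jl}|\le1/(26h^2)$ for all $j\ne l$ has $\Omega(\sqrt m/h^3)$ non-zeros per column on average.
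\end{enumerate}
\end{theorem}

Part (a) says that a quarter of the elements must be kept, even for $r=2$ and inverse polylogarithmic accuracy. On this matrix and at this accuracy, the $\tilde k\max\{m,n\}$ bound is tight up to logarithms even for $2$-sparse directions.

\paragraph{Discussion.}
The lower bounds allow the sketch to be built with full knowledge of $\A$, unlimited time, and weights of either sign. They concern sketches that are accurate in all sparse directions. By Lemma~\ref{lem:surrogate}, this is what is needed if the sketch is to remain valid when it is pooled with further data. We make no claim about a sketch that only has to encode one good component of one fixed matrix. The constants $c$ and $\epsilon_0$ that we obtain are very small. Some exponential lower bound on $n$ is unavoidable in Theorem~\ref{thm:main}, since $s(n,r,\epsilon)=O(n^2/\epsilon^2)$.

\paragraph{Notation.}
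Matrices and vectors are in bold, $\A^{(j)}$ is the $j$-th column of $\A$, and $[n]=\{1,\dots,n\}$. We write $\norm{\cdot}_2$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, $\norm{\cdot}_0$ for the number of non-zeros, and $\norm{\cdot}_{\max}$ for the largest absolute entry. The stable rank is $\tilde k=\norm{\A}_F^2/\norm{\A}_2^2$. Logarithms are natural. The norm $\norm{\mb M}_{(r)}$ is the largest spectral norm of a principal submatrix of order at most $r$, so for $r\ge2$,
\[
\norm{\mb M}_{\max}\le\norm{\mb M}_{(r)}\le r\norm{\mb M}_{\max}.
\]

\section{What a Sketch Must Preserve}

We first relate the error $\E$ to sparse PCA. We then prove Theorem~\ref{thm:walsh}, which exhibits the obstacle to sparsification in its simplest form and suggests the sampling scheme of Section~\ref{sec:upper}.

Append the rows of an arbitrary, possibly empty, matrix $\mb B$ to both $\A$ and $\tA$, and let $\tilde{\mb V}$ solve \eqref{eq:spca} for the sketched data. The \emph{loss} is the optimum for the true data minus the true variance of $\tilde{\mb V}$. The \emph{reporting error} is the absolute difference between the sketched and the true variance of $\tilde{\mb V}$. Part (a) below is the surrogate optimization bound of \citet{KDM}, restricted to sparse directions.

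\begin{lemma}[Surrogate bound and its converse]\label{lem:surrogate}\leavevmode
\begin{enumerate}
\item[(a)] The reporting error is at most $k\norm{\E}_{(r)}$, and the loss is at most $2k\norm{\E}_{(r)}$.
\item[(b)] Let $k=1$ and $r\ge2$. If the reporting error is at most $\Delta$ for every $\mb B$, then $\norm{\E}_{(r)}\le\Delta$. If the loss is at most $\Delta$ for every $\mb B$, then $|\E_{jl}|\le\Delta/2$ for all $j\ne l$.
\end{enumerate}
\end{lemma}

Combined with Theorem~\ref{thm:walsh}(b), the last statement shows that guaranteeing only a loss of $\epsilon\lambda_2(\A)$ for every $\mb B$ can already cost $e^{\Omega(1/\sqrt\epsilon)}$ elements per column.

\paragraph{Proof of Theorem~\ref{thm:walsh}.}
We use the stages of the fast Walsh--Hadamard transform. Let $\mb H=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ and
\[
\mb U_\ell=\mb H^{\otimes\ell}\otimes\mb I_2^{\otimes(h-\ell)},\qquad \A=[\mb U_0\,|\,\mb U_1\,|\cdots|\,\mb U_h].
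\]
Then $\A\A^T=(h+1)\mb I$ and $\norm{\A}_0=m(2m-1)$. Also $\mb U_\ell=\mb U_{\ell-1}\mb F_\ell$, where $\mb F_\ell$ is orthogonal and has two non-zeros, equal to $\pm2^{-1/2}$, in each column.

(a) Put $\eta=1/(13h^2)$ and $\tA=[\tilde{\mb U}_0\,|\cdots|\,\tilde{\mb U}_h]$. Each column of $\tilde{\mb U}_\ell-\tilde{\mb U}_{\ell-1}\mb F_\ell$ has the form $\tA\mb v$, where $\A\mb v=\mb 0$ and $\sum_j|v_j|=1+\sqrt2$. Its squared norm is $\mb v^T\E\mb v\le6\eta$. Telescoping over $\ell$ gives
\[
\norm{\tilde{\mb U}_h-\tilde{\mb U}_0\mb U_h}_F^2\le h^2\cdot6\eta m=6m/13 .
\]
Since $\mb U_0=\mb I$, the matrix $\tilde{\mb U}_0$ is diagonal, and its squared diagonal entries are at least $1-\eta\ge12/13$. So every entry of $\tilde{\mb U}_0\mb U_h$ has square at least $12/(13m)$. Hence $\tilde{\mb U}_h$ has at most $m^2/2$ zeros.

(b) Put $\eta=1/(26h^2)$ and $g=\lceil4\sqrt m/\eta\rceil$, and repeat each column $2(2m+g)$ times. Fix a column $j$ of $\A$, and let $d_j$ be the average number of non-zeros in the sketches of its copies.

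Suppose that $N\ge1$ of these sketches have squared norm above $4\sqrt m$. Their pairwise inner products are at most $2$ in absolute value. After normalization, their Gram matrix $\mb G$ has rank at most $m$ and off-diagonal entries of size at most $1/(2\sqrt m)$. Thus
\[
N^2=(\trace\mb G)^2\le m\norm{\mb G}_F^2\le mN+N^2/4,
\]
and $N\le2m$. At least half of the copies have at most $2d_j$ non-zeros, so we can select $g$ such copies with squared norm at most $4\sqrt m$.

Average the selected copies, for each $j$. The averages form a sketch of $\A$ with off-diagonal errors at most $\eta$ and diagonal errors at most $\eta+4\sqrt m/g\le2\eta$. By (a), $\sum_j2gd_j\ge m^2/2$. The mean of the $d_j$ is therefore at least $m/(4g(h+1))=\Omega(\sqrt m/h^3)$. \qed

\paragraph{A Proof of Lemma~\ref{lem:surrogate}.}
At any feasible $\mb V$, the two objectives differ by $|\trace(\mb V^T\E\mb V)|\le k\norm{\E}_{(r)}$. Applying this at the two optimizers gives (a).

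For (b), let $\mb v$ be an $r$-sparse unit vector. Choose $\mb B$ with $\mb B^T\mb B=\mu\mb I-\tA^T\tA+\zeta\mb v\mb v^T$, where $\mu=\norm{\tA}_2^2$ and $\zeta>0$. The only solutions for the sketched data are $\pm\mb v$, and the reporting error is $|\mb v^T\E\mb v|$. This proves the first claim. The true variance of a unit vector $\mb u$ is $\mu-\mb u^T\E\mb u+\zeta\ip{\mb u}{\mb v}^2$. So a loss of at most $\Delta$ implies $\mb v^T\E\mb v-\mb u^T\E\mb u\le\Delta+\zeta$ for all $r$-sparse unit $\mb u$. Let $\zeta\to0$, and take $\mb u,\mb v$ to be $(\mb e_j\pm\mb e_l)/\sqrt2$ in both orders. \qed

\subsection{A Multiscale-Sampling Based Sketch}\label{sec:upper}

In the proof of Theorem~\ref{thm:walsh}(a), an error of $\eta$ lets the sketch drift by about $\sqrt\eta$ each time the magnitude of the elements changes by a constant factor. Algorithm~\ref{alg:sample} uses this freedom. It draws a sequence of increasingly sparse samples of the rows. As the elements get smaller, it rotates slowly from one sample to the next, taking about $1/\sqrt\eta$ scales for each transition.

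\begin{algorithm}[t]
\caption{Multiscale Element Sampling}\label{alg:sample}
\textbf{Input:} $\A$, in units for which $\Lambda=1$; parameters $r,\epsilon,\delta$.
\begin{algorithmic}[1]
\STATE Set $\eta=\epsilon/r$, \ $L=6/\sqrt\eta$, \ $q=e^{-L}$, \ $\tau=\eta^2/\bigl(600\log(2\kappa/(\eta\delta))\bigr)$, \ $\tA=\mb 0$.
\STATE Independently for each row $i$ and integer $\ell\ge0$, let $\xi_{i,\ell}=q^{-\ell/2}$ with probability $q^\ell$, and $\xi_{i,\ell}=0$ otherwise. (Each is drawn when first needed.)
\FOR{each non-zero element $a=\A_{ij}$ with $\norm{\A^{(j)}}_2>\eta$}
\STATE Compute its \emph{depth} $t=\max\{0,\ L^{-1}\log(\tau q/a^2)\}$. Put $\ell=\lfloor t\rfloor$ and $\varphi=\frac\pi2(t-\ell)$.
\STATE Set $\tA_{ij}=a\,(\xi_{i,\ell}\cos\varphi+\xi_{i,\ell+1}\sin\varphi)$.
\ENDFOR
\RETURN $\tA$.
\end{algorithmic}
\end{algorithm}

Sharing random numbers along a row is the idea of coordinated sampling \citep{Bessa,Daliri}. That a rotation spread over length $L$ costs only $O(1/L^2)$ is familiar from the IMS localization formula \citep{Simon}. Spreading a vector over many scales also underlies the embezzling states of \citet{vDH}.

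\paragraph{Proof of Theorem~\ref{thm:upper}.}
It suffices to bound the size and to show $\norm{\E}_{\max}\le\eta$. Write $\tilde a$ for the value given to an element $a$. At depth $0$ we have $a^2\ge\tau q$ and $\tilde a=a$. At depth $t>0$ we have
\begin{equation}\label{eq:deep}
a^2=\tau q^{1+t},\qquad \tilde a^2\le2a^2q^{-\lfloor t\rfloor-1}\le2\tau,\qquad \Pr[\tilde a\ne0]\le2q^{\lfloor t\rfloor}\le2q^{t-1}.
\end{equation}

\emph{Size.} In both cases $\Pr[\tilde a\ne0]\le2a^2/(\tau q^2)$. Hence
\[
\Exp\norm{\tA}_0\le1200\,\eta^{-2}e^{12/\sqrt\eta}\,\kappa\log\frac{2\kappa}{\eta\delta},
\]
which has the stated form.

\emph{Bias.} All columns have norm at most $1$, so entries of $\E$ that involve a discarded column have size at most $\eta$. At most $\kappa/\eta^2$ columns remain. Fix two of them, $j$ and $l$, possibly equal.

Define a curve of unit vectors by $\mb g(t)=\mb e_\ell\cos\varphi+\mb e_{\ell+1}\sin\varphi$, with $\ell$ and $\varphi$ as in the algorithm. It is continuous and has speed $\pi/2$. Let $a,b$ be non-zero elements of row $i$ in these columns, with depths $t,t'$. We have $\Exp\,\xi_{i,\ell}^2=1$, and $\Exp\,\xi_{i,\ell}\xi_{i,\ell'}=q^{(\ell+\ell')/2}\le\sqrt q$ for $\ell\ne\ell'$. Therefore
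\begin{equation}\label{eq:moment}
\bigl|\Exp\,\tilde a\tilde b-ab\,\ip{\mb g(t)}{\mb g(t')}\bigr|\le2\sqrt q\,|ab| .
\end{equation}
Moreover,
\[
1-\ip{\mb g(t)}{\mb g(t')}=\tfrac12\norm{\mb g(t)-\mb g(t')}_2^2\le\frac{\pi^2}8(t-t')^2\le\frac{\pi^2}{2L^2}\log^2|a/b| .
\]
The inequality $y^2\le2\cosh y$ gives $|ab|\log^2|a/b|\le a^2+b^2$. Summing over the rows,
\[
|\Exp\,\E_{jl}|\le\frac{\pi^2}{L^2}+2e^{-L/2}\le\frac{15}{L^2}<\frac\eta2 .
\]

\emph{Fluctuations.} The products $\tilde a\tilde b$ are independent across rows, and each has a fixed sign. They are deterministic when both depths are zero.

In a row where only one element, say $a$, has depth zero, \eqref{eq:deep} confines the product to an interval of length $|a|\sqrt{2\tau}$. The squares of these lengths sum to at most $4\tau$. By Hoeffding's inequality, the sum over such rows deviates from its mean by more than $\eta/4$ with probability at most $2e^{-\eta^2/(32\tau)}$.

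In a row where both depths are positive, the product lies in an interval of length $2\tau$. By \eqref{eq:moment}, $\Exp\,\tilde a^2\le2a^2$, so the variances sum to at most $4\tau$. By Bernstein's inequality, the corresponding probability is at most $2e^{-\eta^2/(134\tau)}$.

A union bound over the pairs $j,l$ shows that $\norm{\E}_{\max}>\eta$ with probability at most $4\kappa^2\eta^{-4}(\eta\delta/(2\kappa))^4\le\delta$. \qed

\medskip
Take $\Lambda=\max_j\norm{\A^{(j)}}_2^2\le\lambda_r(\A)$ and $\delta=1/4$. By Markov's inequality, some outcome is an $(r,\epsilon)$-sketch of at most twice the expected size. This proves the upper bound in Theorem~\ref{thm:main}.

\section{The Lower Bound}

To bring $r$ into the exponent, we must force the errors of $r$ columns to add up coherently. Repeating columns would do this, but it would also multiply $\lambda_r(\A)$ by $r$ and cancel the gain. We therefore need columns that are nearly orthogonal and yet satisfy many linear relations. We describe the main tool first, followed by the data matrix and the analysis of its sketches.

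\subsection{Functions on a Grid}

For real functions on the grid $[R]^J$, write $\ip FG=\avg_zF(z)G(z)$ and $\norm F^2=\ip FF$, where $\avg$ is the uniform average. A \emph{line} is a set of $R$ points obtained by varying one coordinate. Let $Q_j$ be the operator that averages over the $j$-th coordinate. The $Q_j$ are commuting orthogonal projections, so
\[
P=\prod_{j=1}^J(I-Q_j)
\]
is the orthogonal projection onto the functions that sum to zero on every line. Simultaneous diagonalization gives
\begin{equation}\label{eq:test}
\norm{(I-P)F}^2\le\sum_{j=1}^J\norm{Q_jF}^2 .
\end{equation}
Also, $P$ commutes with permuting the symbols within each coordinate.

The next lemma says that an essentially bounded function and a function of exponentially small support can have the same large projection. Throughout, $K=1000$.

\begin{lemma}[Two preimages]\label{lem:grid}
There are an absolute constant $J_0$ and a fixed finite set $\mathcal V\subset\R$ with the following property. For all $J\ge J_0$ and all $R$ divisible by $3$, there are functions $X,T,S:[R]^J\to\R$ and $\bar T:[R]^J\to\mathcal V$ such that
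\[
PT=PS=X,\qquad\norm X=1,\qquad\norm T,\norm S\le K,\qquad\norm{T-\bar T}\le0.01,
\]
and $S$ is non-zero on at most a $K4^{-\sqrt J}$ fraction of the grid.
\end{lemma}

We prove the lemma after using it. From now on, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, which may depend on $\mathcal V$. The constant $\epsilon_0$ is chosen last, small enough for all the estimates below.

\subsection{The Data Matrix}

Put $R=3r$ and $J=\lfloor10^{-9}r/\epsilon\rfloor\ge J_0$, and take the functions of Lemma~\ref{lem:grid}. Let $p$ be a prime with $R\le p\le2R$.

We first build a matrix $\A_0$. Its rows are indexed by all pairs $(\pi,a)$. Here $\pi$ is a $J$-tuple of permutations of $[R]$, acting on the grid coordinate by coordinate, and $a(z)=a_0+\sum_ja_jz_j$ is an affine function modulo $p$. There are $m_0=(R!)^Jp^{J+1}$ rows. For $z\in[R]^J$, $b\in\mathcal V$ and $t\in\mathbb Z_p$, the \emph{main} and \emph{auxiliary} columns are
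\[
\mb x_z(\pi,a)=\frac{X(\pi z)}{\sqrt{m_0}},\qquad
\mb q_{z,b,t}(\pi,a)=\sqrt{\frac p{m_0}}\ \mb 1\bigl[\bar T(\pi z)=b,\ a(z)=t\bigr].
\]

The main columns are unit vectors, and they sum to zero along every line. By symmetry, $\ip{\mb x_z}{\mb x_{z'}}=\gamma(D)$ depends only on the set $D$ of coordinates where $z$ and $z'$ differ. Summing over the line through $z'$ in a direction $j\notin D$ gives $\gamma(D)+(R-1)\gamma(D\cup\{j\})=0$. Thus $\gamma(D)=(-1/(R-1))^{|D|}$.

The auxiliary columns have norm at most $1$, and those with the same $z$ have disjoint supports. For $z\ne z'$, the pair $(a(z),a(z'))$ is uniform on $\mathbb Z_p^2$. So any two distinct auxiliary columns have inner product in $[0,1/p]$.

The matrix $\A_0$ has $n_0=R^J(1+p|\mathcal V|)$ columns, and $n\ge r^{r/\epsilon}$ gives $n_0\le\sqrt n/2$. Let $M=\lfloor n/n_0\rfloor\ge\sqrt n$. Choose unit vectors $\mb w_1,\dots,\mb w_M$ of dimension $m_1=\lceil5(r/\epsilon)^2\log M\rceil$ whose pairwise inner products have size at most $\epsilon/r$. Normalized random sign vectors have this property with positive probability. The data matrix, with $m=m_0m_1$ rows, is
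\[
\A=[\A_0\otimes\mb w_1\,|\cdots|\,\A_0\otimes\mb w_M],
\]
padded with zero columns to width $n$. We call each $\A_0\otimes\mb w_u$ a \emph{block}.

Any two distinct main columns of $\A$ have inner product of size at most $1/r$, and so do any two distinct auxiliary columns. Each of the two families therefore has $\lambda_r\le2$. By the triangle and Cauchy--Schwarz inequalities,
\[
\lambda_r(\A)\le4 .
\]

\subsection{Analysis of an Arbitrary Sketch}

\paragraph{Proof of Theorem~\ref{thm:main} (lower bound).}
Let $\tA$ be an $(r,\epsilon)$-sketch of $\A$ with $s$ non-zeros. Then $\norm{\E}_{(r)}\le4\epsilon$. In particular, all columns of $\tA$ have squared norm at most $2$. If $\nu$ is an integer and $\mb u,\mb v$ each have at most $\nu r$ non-zeros, then
\begin{equation}\label{eq:bilinear}
\bigl|\ip{\tA\mb u}{\tA\mb v}-\ip{\A\mb u}{\A\mb v}\bigr|\le12\nu\epsilon\norm{\mb u}_2\norm{\mb v}_2 .
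\end{equation}
To see this, split each vector into at most $3\nu$ disjoint pieces with at most $\lfloor r/2\rfloor$ non-zeros. Each pair of pieces involves a principal submatrix of $\E$ of order at most $r$. Sum over the pairs and apply Cauchy--Schwarz.

\medskip\noindent
\emph{Step 1: a block whose main columns are spread out.}
This step supplies the factor $\log n$. It adapts the pigeonhole argument on heavy coordinates of \citet{NN}. Put
\[
\Gamma=(r/\epsilon)^3,\qquad \ell=\lfloor(\log M)/\Gamma\rfloor,\qquad\beta=1/(8K).
\]
Call a vector \emph{peaked} if its restriction to some $\ell$ coordinates has norm above $\beta$. We claim that at most $M/2$ blocks of $\tA$ contain a peaked main column.

If $\ell=0$, nothing is peaked. Otherwise $\ell\ge(\log M)/(2\Gamma)$, so
\[
\log(5em/\ell)=O\bigl(\log m_0+\log(r/\epsilon)\bigr)=O(r^3/\epsilon)\le\Gamma/2 .
\]
For each set of $\ell$ coordinates, take a $\frac12$-net of its unit sphere with at most $5^\ell$ points. This gives at most $(5em/\ell)^\ell\le\sqrt M$ unit vectors in all, and every peaked vector has inner product above $\beta/2$ with one of them. Suppose that $N$ sketched main columns from distinct blocks share such a net vector. Their pairwise inner products are at most $\epsilon/r+4\epsilon\le5\epsilon$. Bounding the squared norm of their sum from both sides gives
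\[
N^2\beta^2/4\le2N+5\epsilon N^2,
\]
so $N\le16/\beta^2$. The claim follows, because $16\sqrt M/\beta^2\le M/2$.

We can therefore fix a block $\A_0\otimes\mb w$ whose sketch has no peaked main column and at most $2s/M$ non-zeros. Denote its sketched columns by $\tilde{\mb x}_z$ and $\tilde{\mb q}_{z,b,t}$. For a row $i$ of $\A$, let $\pi_i$ be the tuple of permutations in its index.

\medskip\noindent
\emph{Step 2: the sketch correlates with $T$.}
Define
\[
\sig_z=p^{-1/2}\sum_{b,t}\tilde{\mb q}_{z,b,t},\qquad \mb t_z=p^{-1/2}\sum_{b,t}b\,\tilde{\mb q}_{z,b,t}.
\]
Both combinations have $O(r)$ terms and a coefficient vector of norm $O(1)$. In the unsketched matrix, the first is the unit vector $m_0^{-1/2}\mb 1\otimes\mb w$, which does not depend on $z$. The second has inner product $\ip X{\bar T}$ with $\mb x_z\otimes\mb w$. This is at least $0.99$, since $\ip XT=\ip X{PT}=1$. By \eqref{eq:bilinear}, for all $z,z'$,
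\begin{equation}\label{eq:aux}
\norm{\sig_z}_2^2\le2,\qquad\norm{\sig_z-\sig_{z'}}_2^2=O(\epsilon),\qquad\ip{\tilde{\mb x}_z}{\mb t_z}\ge0.99-O(\epsilon).
\end{equation}
Because $\tA$ vanishes wherever $\A$ does, $\tilde{\mb q}_{z,b,t}(i)=0$ unless $b=\bar T(\pi_iz)$. Hence
\begin{equation}\label{eq:support}
\mb t_z(i)=\sig_z(i)\,\bar T(\pi_iz).
\end{equation}

Let $\sig$ be the sparsest of the vectors $\sig_z$, and let $d=\norm{\sig}_0$. Different $z$ use different auxiliary columns, so
\begin{equation}\label{eq:d}
d\le\frac{2s}{MR^J}.
\end{equation}
For a function $F$ on the grid, define vectors $\mb y_z^F$ and a linear functional $\Phi$ by
\[
\mb y_z^F(i)=\sig(i)F(\pi_iz),\qquad\Phi(F)=\avg_z\ip{\tilde{\mb x}_z}{\mb y_z^F}.
\]
Each $\pi_i$ is a bijection of the grid, so
\begin{equation}\label{eq:ynorm}
\avg_z\norm{\mb y_z^F}_2^2=\norm{\sig}_2^2\norm F^2\le2\norm F^2,\qquad|\Phi(F)|\le2\norm F .
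\end{equation}
By \eqref{eq:aux}, \eqref{eq:support} and the boundedness of $\mathcal V$, we have $\norm{\mb y_z^{\bar T}-\mb t_z}_2=O(\sqrt\epsilon)$. Therefore
\begin{equation}\label{eq:phiT}
\Phi(T)\ge\Phi(\bar T)-0.02\ge0.97-O(\sqrt\epsilon)\ge0.9 .
\end{equation}

\medskip\noindent
\emph{Step 3: the sketch correlates with $S$.}
The true main columns sum to zero on each line. By \eqref{eq:bilinear} with $\nu=3$, the average of the $\tilde{\mb x}_z$ over a line has squared norm at most $36\epsilon/R=12\epsilon/r$. This is where the factor $r$ is gained.

Regard row $i$ of the sketched main columns as a function $U_i(z)=\tilde{\mb x}_z(i)$ on the grid. Averaging over the lines in direction $j$ gives $\sum_i\norm{Q_jU_i}^2\le12\epsilon/r$. By \eqref{eq:test},
\[
\sum_i\norm{(I-P)U_i}^2\le12J\epsilon/r\le12\cdot10^{-9}.
\]
The function $(T-S)\circ\pi_i$ lies in the kernel of $P$ and has norm at most $2K$. Consequently,
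\[
|\Phi(T-S)|=\Bigl|\sum_i\sig(i)\,\ip{(I-P)U_i}{(T-S)\circ\pi_i}\Bigr|\le\sqrt2\cdot\sqrt{12\cdot10^{-9}}\cdot2K<0.4 .
\]
With \eqref{eq:phiT}, this gives $\Phi(S)\ge1/2$.

\medskip\noindent
\emph{Step 4: counting.}
Let $\phi$ be the fraction of grid points $z$ with $\norm{\mb y_z^S}_0\ge\ell+1$. The support bound on $S$ gives
\[
(\ell+1)\,\phi\le\avg_z\norm{\mb y_z^S}_0\le dK4^{-\sqrt J}.
\]
At the remaining points, $\ip{\tilde{\mb x}_z}{\mb y_z^S}\le\beta\norm{\mb y_z^S}_2$, because $\tilde{\mb x}_z$ is not peaked. Split the average that defines $\Phi(S)$ accordingly. By \eqref{eq:ynorm} and Cauchy--Schwarz,
\[
\tfrac12\le\Phi(S)\le\sqrt2\,K\beta+2K\sqrt\phi\le\tfrac14+2K\sqrt\phi .
\]
Thus $\phi\ge1/(64K^2)$ and $d\ge(\ell+1)4^{\sqrt J}/(64K^3)$.

Finally, $MR^J=\Omega(n/r)$ and $\ell+1\ge(\log n)/(2\Gamma)$. So \eqref{eq:d} yields
\[
s=\Omega\bigl((\epsilon/r)^4\,4^{\sqrt J}\,n\log n\bigr).
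\]
Since $J=\lfloor10^{-9}r/\epsilon\rfloor$ and $r/\epsilon\ge2/\epsilon_0$, this is at least $e^{c\sqrt{r/\epsilon}}\,n\log n$ for an absolute $c>0$. \qed

\paragraph{A Proof of Lemma~\ref{lem:grid}.}
It suffices to work on $\mathbb Z_3^J$. Pulling a function back to $[R]^J$ by reduction modulo $3$ preserves the distribution of its values and commutes with every $Q_j$.

Let $|z|$ be the number of non-zero coordinates of $z$, and put
\[
\psi(z)=(2/3)^{J/2}(-1/2)^{|z|}.
\]
This is the $J$-th tensor power of $(2,-1,-1)/\sqrt6$. The numbers $\psi(z)^2$ form a probability distribution under which $|z|$ is binomial with parameters $J$ and $1/3$. Let $\mu_{\rm out}$ and $\mu_{\rm in}$ be the probabilities of
\[
Z_{\rm out}=\{|z|\ge J/3\},\qquad Z_{\rm in}=\{|z|\le J/3-\sqrt J\}.
\]
By the central limit theorem they tend to $1/2$ and to $0.0169\ldots$, the Gaussian tail at $3/\sqrt2$. So $\mu_{\rm out}\ge1/3$ and $\mu_{\rm in}\ge1/100$ for $J\ge J_0$. Define
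\[
\psi_{\rm out}=\psi\,\mb 1_{Z_{\rm out}}/\mu_{\rm out},\qquad\psi_{\rm in}=\psi\,\mb 1_{Z_{\rm in}}/\mu_{\rm in}.
\]
Any function $F$ of $|z|$ lies in the $J$-th tensor power of the span of $(1,0,0)$ and $(0,1,1)$. On that span, subtracting the mean is the projection onto $(2,-1,-1)$. Hence $PF=\bigl(\sum_zF(z)\psi(z)\bigr)\psi$, and in particular
\[
P\psi_{\rm out}=P\psi_{\rm in}=\psi .
\]
Put $\theta=(2/3)^{J/2}2^{-J/3}<1$. Then $|\psi|\le\theta$ on $Z_{\rm out}$ and $|\psi|\ge\theta2^{\sqrt J}$ on $Z_{\rm in}$. The latter gives $|Z_{\rm in}|\le\theta^{-2}4^{-\sqrt J}$.

We now add up random translates, at a density where the outer parts overlap and the inner parts do not. Let $\zeta_y$, for $y\in\mathbb Z_3^J$, be independent, equal to each of $\pm1/\theta$ with probability $\theta^2/2$, and zero otherwise. Set
\[
X(z)=\sum_y\zeta_y\psi(z-y),\quad T(z)=\sum_y\zeta_y\psi_{\rm out}(z-y),\quad S(z)=\sum_y\zeta_y\psi_{\rm in}(z-y).
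\]
Since $P$ commutes with translations, $PT=PS=X$. We have $\Exp\,\zeta_y^2=1$ and $\Exp\,\zeta_y^4=\theta^{-2}$. So for every $z$,
\begin{gather*}
\Exp\,X(z)^2=1,\qquad\Exp\,S(z)^2=1/\mu_{\rm in}\le100,\qquad\Pr[S(z)\ne0]\le\theta^2|Z_{\rm in}|\le4^{-\sqrt J},\\
\Exp\,T(z)^4\le3\Bigl(\sum\psi_{\rm out}^2\Bigr)^2+\theta^{-2}\sum\psi_{\rm out}^4\le3\mu_{\rm out}^{-2}+\mu_{\rm out}^{-3}\le54 .
\end{gather*}
As $\norm X^4\le\norm T^4\le\avg T^4$, the Paley--Zygmund inequality gives $\norm X^2\ge1/2$ with probability at least $1/216$. By Markov's inequality, each of
\[
\avg T^4\le54000,\qquad\norm S^2\le10^5,\qquad\avg\mb 1[S\ne0]\le1000\cdot4^{-\sqrt J}
\]
fails with probability at most $1/1000$. Since $3/1000<1/216$, all four events hold for some outcome.

Fix that outcome and divide the three functions by $\norm X$. Now $\norm X=1$, $\norm S^2\le2\cdot10^5$ and $\avg T^4\le216000$, so $\norm T,\norm S\le K$. Let $\mathcal V$ consist of the multiples of $0.01$ in $[-10^5,10^5]$. Let $\bar T$ be a nearest point of $\mathcal V$ to $T$ where $|T|\le10^5$, and zero elsewhere. Then
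\[
\norm{T-\bar T}^2\le0.005^2+10^{-10}\avg T^4<10^{-4},
\]
as required. \qed

\subsection{Comparison with Other Sketches}

The lower bound depends on two features of a sketch: the estimate is a Gram matrix $\tA^T\tA$, and $\tA$ respects the zeros of $\A$. Dropping either one makes the cost polynomial in $r/\epsilon$.

First, allow a general estimator. \citet[Theorem~1]{Daliri} keep an expected $d$ elements or fewer of each vector, and estimate $\ip{\mb a}{\mb b}$ without bias and with variance at most $2\norm{\mb a}_2^2\norm{\mb b}_2^2/d$. Take $d=O(r^2/\epsilon^2)$ and the median of $O(\log n)$ repetitions. With high probability, this recovers every entry of $\A^T\A$ to within $\epsilon\lambda_r(\A)/r$. Their weight for a product of two elements is the inverse of the smaller of two sampling probabilities. Theorem~\ref{thm:main} shows that no weighting of individual elements can match it.

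Second, allow zeros to be filled in. A Johnson--Lindenstrauss projection to $O(r^2\epsilon^{-2}\log n)$ rows then gives the same entrywise accuracy. \citet{APKD} use such projections for sparse PCA.

For the additive error $\epsilon\norm{\A}_2^2$ there is a third option. Row sampling \citep{RV} keeps $\tilde O(\tilde k/\epsilon^2)$ rows. After the light columns are discarded as in Algorithm~\ref{alg:sample}, it leaves $\tilde O(\tilde k^2)\,\mathrm{poly}(r/\epsilon)$ elements. Theorem~\ref{thm:upper} lowers the exponent of $\tilde k$ from two to one. Theorem~\ref{thm:walsh}(a) shows that no exponent below two is compatible with a polynomial dependence on $1/\epsilon$ and $\log n$.

\paragraph{Conclusion.}
The sparsest sketch that preserves all $r$-sparse variances has $e^{\Theta(\sqrt{r/\epsilon})}\,n\log n$ elements in the worst case. Three questions remain. Our hard matrix has $\log n$ of order $(r/\epsilon)\log r$, and we do not know the answer when $n$ is polynomial in $r$. If the diagonal of the error is disregarded, Theorem~\ref{thm:walsh}(b) shows that the cost stays exponential in $1/\sqrt\epsilon$, but the dependence on $r$ is open. Finally, for additive error with $r=2$ and size nearly linear in $\tilde k$, our results place the overhead between $e^{\Omega(\epsilon^{-1/3})}$ and $e^{O(\epsilon^{-1/2})}$.

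\end{document}
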